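# Restricted eigenvalues of stationary causal designs under coordinatewise conditions: the sparsity threshold up to logarithmic factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when a sample Gram matrix inherits the restricted eigenvalue of its expectation on a given support of size $s$. The $n$ rows form a stationary causal process in $\mathbb R^p$. We assume only that each coordinate has $q>2$ moments and can be approximated in $\mathcal L^q$, at rate $m^{-a}$, from its last $m$ innovations. Up to logarithmic factors, the restricted eigenvalue is inherited when $s$ is below
$$s_*=\min\{(n/p^{1/q})^{1-2/q},\ n^{2a}/p^{2/q}\}.$$
Above this level, provided $p\ge 2s$, there are designs for which the Lasso and the Dantzig selector fail even without noise. When the moment and approximation bounds grow polynomially in $q$ and $a\ge1/2$, a sample size of $s$ times a power of $\log(np)$ suffices. The usual entrywise argument needs at least $s^2$ observations. Stationarity is essential: without it, there are bounded designs with $a=1/2$ for which $s^2/4$ observations are not enough.

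**Keywords and phrases:** Dantzig selector, dependence-adjusted norm, functional dependence measure, heavy tails, high-dimensional time series, Lasso, restricted eigenvalue.

## 1. Introduction

Error bounds in sparse regression rest on a property of the design. Suppose that
$$y_i=\mathbf x_i^\top\boldsymbol\beta+e_i,\qquad 1\le i\le n, \tag{1.1}$$
or $Y=X\boldsymbol\beta+e$, where $\boldsymbol\beta\in\mathbb R^p$ is supported on a set $S$ of size $s$. Let $\hat\Sigma=X^\top X/n$. For a nonnegative definite matrix $M$, define
$$\kappa^2(S,M)=\inf\Big\{\frac{u^\top Mu}{|u_S|_2^2}:\ u\ne0,\ |u_{S^c}|_1\le3|u_S|_1\Big\}. \tag{1.2}$$
The Lasso [17] and the Dantzig selector [6] are accurate once the restricted eigenvalue $\kappa(S,\hat\Sigma)$ is bounded away from zero [4]. For a random design one assumes this of $\Sigma=\mathbb E\hat\Sigma$, and asks how large $s$ may be for the property to pass to $\hat\Sigma$.

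For independent rows, $s$ can be of order $n$ up to logarithms. This is known for Gaussian rows [13], for bounded entries [15, 16], and under moment or small-ball conditions involving linear combinations of the covariates [10, 12]. For time series, Basu and Michailidis [2] treat Gaussian processes with bounded spectral density matrix. Wong, Li and Tewari [19] treat geometrically $\beta$-mixing processes all of whose linear combinations are sub-Weibull.

Wu and Wu [21] proposed conditions that are much easier to verify for nonlinear and heavy-tailed processes, because they concern one coordinate at a time. They analyzed the Lasso for deterministic designs, with the restricted eigenvalue as an assumption. For random designs with $q>4$ moments and sufficiently weak dependence, they worked with the entrywise bound
$$|\hat\Sigma-\Sigma|_\infty=O_{\mathbb P}\big((n^{-1}\log p)^{1/2}+p^{4/q}n^{2/q-1}\big). \tag{1.3}$$
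Bounds of this kind give a restricted eigenvalue through the perturbation inequality $\kappa^2(S,\hat\Sigma)\ge\kappa^2(S,\Sigma)-16s|\hat\Sigma-\Sigma|_\infty$; see [18]. Perturbation arguments have remained the standard route under such conditions [8, 1, 7]. Since a single entry of $\hat\Sigma$ typically fluctuates at order $n^{-1/2}$, an entrywise argument cannot go beyond $s\asymp\sqrt n$.

This paper has three aims: (i) to prove inequalities for $\hat\Sigma$ that remove this restriction under coordinatewise conditions alone; (ii) to apply them to both estimators with random design; and (iii) to show that the resulting range of $s$ is the best possible up to logarithms.

Following [20, 21], let
$$\mathbf x_i=\mathbf h(\ldots,\varepsilon_{i-1},\varepsilon_i), \tag{1.4}$$
where the $\varepsilon_i$ are i.i.d. elements of a Polish space and $\mathbf h$ is measurable. Put $\mathcal F_i=\sigma(\varepsilon_t:t\le i)$ and $\mathbf x_i^{[m]}=\mathbb E(\mathbf x_i\mid\varepsilon_{i-m+1},\ldots,\varepsilon_i)$. Our assumption is a bound on the near-epoch dependence norm
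$$N_{q,a}=\max_{j\le p}\max\Big\{\|x_{0j}\|_q,\ \sup_{m\ge1}m^a\|x_{0j}-x_{0j}^{[m]}\|_q\Big\},\qquad q>2,\ a>0. \tag{1.5}$$
The covariates need not be centered. Nothing is assumed about the dependence between coordinates or about the largest eigenvalue of $\Sigma$.

The norm (1.5) is controlled by functional dependence measures. For a scalar process $(V_i)$ of the form (1.4), let $\delta_{h,q}=\|V_h-V_h^*\|_q$, where $V_h^*$ is obtained by replacing $\varepsilon_0$ with an independent copy. The dependence-adjusted norm of [21] is $\|V_\cdot\|_{q,\alpha}=\sup_{m\ge0}(m+1)^\alpha\sum_{h\ge m}\delta_{h,q}$.

The differences $V_0^{[h+1]}-V_0^{[h]}$ are martingale differences in $h$, with $\mathcal L^q$ norm at most $\delta_{h,q}$. Martingale differences satisfy $\|\sum D_h\|_q^2\le(q-1)\sum\|D_h\|_q^2$; see [14]. Hence
$$\|V_0-V_0^{[m]}\|_q\le\min\Big\{\sum_{h\ge m}\delta_{h,q},\ \Big(q\sum_{h\ge m}\delta_{h,q}^2\Big)^{1/2}\Big\}. \tag{1.6}$$
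A bounded dependence-adjusted norm therefore always gives $a=\alpha$. A decay $\delta_{h,q}=O(h^{-1-\alpha})$ gives $a=\alpha+1/2$. The latter decay follows from $\|V_\cdot\|_{q,\alpha}<\infty$ whenever $\delta_{h,q}$ is nonincreasing.

Our main result, Theorems 4 and 5 together, is that the threshold for $s$ in the class (1.5) is, up to logarithmic factors,
$$s_*=\min\Big\{\Big(\frac n{p^{1/q}}\Big)^{1-2/q},\ \frac{n^{2a}}{p^{2/q}}\Big\}. \tag{1.7}$$
The first term is the price of heavy tails, and to our knowledge it is new even for independent rows. The second is the price of dependence. The dimension may be nearly $n^{q\min(a,1)}$, whereas (1.3) needs $p=o(n^{(q-2)/4})$. For example, with $q=8$, $p=n$ and $a=1/2$, the bound (1.3) allows at best $s\asymp n^{1/4}$, while $s_*=n^{21/32}$.

The difficulty lies in the products of components with short and long memory. Cutting the sample into blocks as long as the longer memory loses a power of $s$. We use blocks as long as the *shorter* memory. By stationarity, what remains is one inner product in a Hilbert space, and it can be bounded one column at a time.

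Section 2 proves the inequalities for $\hat\Sigma$. Section 3 treats the estimators, and Section 4 gives the lower bounds.

We write $|u|_r$ for the $\ell_r$ norm, $|M|_\infty$ for the largest absolute entry of a matrix, and $\|W\|_q=(\mathbb E|W|^q)^{1/q}$. Throughout, $\varrho\in(0,1)$ is a failure probability, $\eta\in(0,1]$ is a relative accuracy, and
$$\Lambda=\log(8np/\varrho),\qquad P=(p/\varrho)^{1/q}.$$
Let $\mathcal M$ be the set of powers of two in $[1,n]$, so that $\#\mathcal M+1\le2\Lambda$. Unless stated otherwise, $C$ and $c$ are positive absolute constants whose values may change between occurrences.

## 2. Inequalities for the Gram matrix under dependence

### 2.1. Bounded adapted vectors

We begin with a martingale form of the Rudelson–Vershynin inequality [15]. The proof uses Maurey's sampling at several resolutions, as in Bourgain [5] and Haviv and Regev [9], together with a self-normalized exponential bound in the manner of [3].

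**Lemma 1.** *Let $v_1,\ldots,v_T\in[-1,1]^p$, $T\le n$, be adapted to a filtration $(\mathcal G_t)$. Put*
$$Q=\sum_t(u^\top v_t)^2,\qquad \bar Q=\sum_t\mathbb E[(u^\top v_t)^2\mid\mathcal G_{t-1}].$$
*With probability at least $1-\varrho$, for all $|u|_1\le1$,*
$$|Q-\bar Q|\le\eta(Q+\bar Q)+C\Lambda^4/\eta .$$

*Proof.* Let $\mu$ be the sum of the point masses at the $v_t$. Let $\bar\mu$ be the sum of their conditional laws given $\mathcal G_{t-1}$. Then $\omega=\mu+\bar\mu$ has mass at most $2n$.

Let $K\ge1$ be the least integer with $4^K\ge n$, so $K\le\Lambda$. Set
$$\lambda_k=2^{-k}\sqrt{8\Lambda},\qquad \theta_k=\eta/(64K\lambda_k^2).$$
Consider sequences $J=(J_1,J_2,\ldots)$ whose terms are zero or signed coordinate vectors. For each such $J$, define functions on $[-1,1]^p$ by
$$f_k(v)=4^{-k}\sum_{r\le4^k}J_r^\top v,\qquad g_k=(|f_k|-\lambda_k)_+,\qquad h_k=g_k^2-g_{k-1}^2 .$$
Then $g_0=0$ and $|h_k|\le1$. As $J$ varies, there are at most $(2p+1)^{4^k}\le\exp(4^k\Lambda)$ different functions $h_k$.

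For all real $x$ we have $e^{x-x^2/2}\le1+x+x^2/2$. Successive conditioning therefore gives, for a fixed bounded function $h$ and real $\theta$,
$$\mathbb E\exp\{\theta(\mu-\bar\mu)(h)-\theta^2\omega(h^2)/2\}\le1 .$$
By Markov's inequality and a union bound, with probability at least $1-\varrho$,
$$|(\mu-\bar\mu)(h_k)|\le\frac{\theta_k}2\,\omega(h_k^2)+\frac{2\cdot4^k\Lambda}{\theta_k}\qquad\text{for all }J\text{ and }1\le k\le K. \tag{2.1}$$
The last term equals $1024K\Lambda^2/\eta$.

Fix an outcome satisfying (2.1) and a vector $u$ with $|u|_1\le1$. Put $f(v)=u^\top v$, and draw the $J_r$ i.i.d. with mean $u$. For each $v$, Hoeffding's inequality bounds the probability of $|f_k(v)-f(v)|>\lambda_k$ by $2e^{-4\Lambda}$. By Fubini's theorem we can thus choose $J$ so that the set
$$D=\{v:\ |f_k(v)-f(v)|>\lambda_k\text{ for some }0\le k\le K\}$$
has $\omega(D)\le4n(K+1)e^{-4\Lambda}\le1/n$.

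Outside $D$ we have $|f|-2\lambda_k\le g_k\le|f|$, and consequently
$$|h_k|\le8\lambda_k|f|,\qquad 0\le f^2-g_K^2\le4\lambda_K|f|\le\eta f^2/2+8\lambda_K^2/\eta .$$
Since $\theta_k\le n$ and $n\lambda_K^2\le 8\Lambda$, it follows that
$$\frac{\theta_k}2\,\omega(h_k^2)\le\frac{\eta}{2K}\,\omega(f^2)+1,\qquad \omega(|f^2-g_K^2|)\le\frac\eta2\,\omega(f^2)+\frac{C\Lambda}\eta .$$
Now write $f^2=(f^2-g_K^2)+\sum_{k=1}^Kh_k$, sum (2.1) over $k$, and note that $\omega(f^2)=Q+\bar Q$. □

### 2.2. Bounded processes with several time scales

The next theorem is the central step. It shows that a component with memory $m$ and amplitude $m^{-1/2}$ costs no more than a bounded independent component, even when all scales are present together.

**Theorem 1.** *For $m\in\mathcal M$, let $\mathbf y_i^{(m)}=H_m(\varepsilon_{i-m+1},\ldots,\varepsilon_i)\in\mathbb R^p$, where $H_m$ does not depend on $i$ and $|H_m|_\infty\le B/\sqrt m$. Put*
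$$\mathbf y_i=\sum_{m\in\mathcal M}\mathbf y_i^{(m)},\qquad \sigma_m^2=\mathbb E(u^\top\mathbf y_0^{(m)})^2 .$$
*With probability at least $1-\varrho$, for all intervals $I\subset\{1,\ldots,n\}$ and all $|u|_1\le1$,*
$$\Big|\sum_{i\in I}(u^\top\mathbf y_i)^2-|I|\,\mathbb E(u^\top\mathbf y_0)^2\Big|\le\eta|I|\sum_{m\in\mathcal M}\sigma_m^2+\frac{C\Lambda^7B^2}\eta . \tag{2.2}$$

*Proof of Theorem 1.* Let $\eta'=c\eta/\Lambda\le1/3$ and $A=C\Lambda^4B^2/\eta'$. For $m\le m'$ in $\mathcal M$, put $U_i=(u^\top\mathbf y_i^{(m)})(u^\top\mathbf y_i^{(m')})$. We decompose
$$\sum_{i\in I}(U_i-\mathbb EU_i)=\sum_{i\in I}\{U_i-\mathbb E(U_i\mid\mathcal F_{i-m})\}+\sum_{i\in I}\{\mathbb E(U_i\mid\mathcal F_{i-m})-\mathbb EU_i\}. \tag{2.3}$$

*The first sum.* For a sequence $v=(v_i)$, write
$$Q(v)=\sum_{i\in I}(u^\top v_i)^2,\qquad Q_m(v)=\sum_{i\in I}\mathbb E[(u^\top v_i)^2\mid\mathcal F_{i-m}].$$
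Let $v$ be $\mathbf y^{(m)}$ or $\mathbf y^{(m)}\pm\mathbf y^{(m')}$. It is adapted to $(\mathcal F_i)$, and its entries are bounded by $2B/\sqrt m$.

Apply Lemma 1 to each residue class modulo $m$ in $I$, and add the inequalities. There are at most $m$ classes, and each has additive error at most $C\Lambda^4B^2/(m\eta')$. Over all $I,m,m'$ and $v$, the lemma is used at most $Cn^3\Lambda^2$ times, so a union bound changes $\Lambda$ only by a constant factor.

Thus, with probability at least $1-\varrho/2$, the bound $|Q-Q_m|\le\eta'(Q+Q_m)+A$ holds in all these cases. It implies
$$|Q(v)-Q_m(v)|\le3\eta'\min\{Q(v),Q_m(v)\}+2A. \tag{2.4}$$
Since $\mathbf y_i^{(m)}$ is independent of $\mathcal F_{i-m}$, we have $Q_m(\mathbf y^{(m)})=|I|\sigma_m^2$. Hence $Q(\mathbf y^{(m)})\le2|I|\sigma_m^2+2A$ for every $m\in\mathcal M$, and so
$$Q(\mathbf y^{(m)}\pm\mathbf y^{(m')})\le4|I|(\sigma_m^2+\sigma_{m'}^2)+8A .$$
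By (2.4) and polarization, the first sum in (2.3) has absolute value at most
$$C\eta'|I|(\sigma_m^2+\sigma_{m'}^2)+CA. \tag{2.5}$$

*The second sum.* Let $\mathcal H$ be the $\mathcal L^2$ space of the law of $(\varepsilon_1,\ldots,\varepsilon_m)$. Define random elements of $\mathcal H$ by leaving the last $m$ arguments of $H_{m'}$ free:
$$Z_{ij}=H_{m',j}(\varepsilon_{i-m'+1},\ldots,\varepsilon_{i-m},\ \cdot\ ),\qquad \|Z_{ij}\|_{\mathcal H}\le B/\sqrt{m'} .$$
Then $\mathbb E(U_i\mid\mathcal F_{i-m})=\langle u^\top H_m,\sum_ju_jZ_{ij}\rangle_{\mathcal H}$. The element $u^\top H_m$ is the same for every $i$ and has norm $\sigma_m$. By the Cauchy–Schwarz inequality, the second sum in (2.3) has absolute value at most
$$\sigma_m\max_{j\le p}\Big\|\sum_{i\in I}(Z_{ij}-\mathbb EZ_{ij})\Big\|_{\mathcal H}. \tag{2.6}$$
The maximum no longer involves $u$.

Within a residue class modulo $m'$, the $Z_{ij}$ are independent. For a class of size $t$, the norm of their centered sum has mean at most $B\sqrt{t/m'}$. By the bounded differences inequality and a union bound, with probability at least $1-\varrho/2$ all these norms are at most $CB\sqrt{t\Lambda/m'}$.

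The square roots of the class sizes add up to at most $\sqrt{m'|I|}$. Hence (2.6) is at most
$$C\sigma_mB\sqrt{|I|\Lambda}\le\eta'|I|\sigma_m^2+CA .$$

Thus (2.5) bounds the whole of (2.3). Summing over all pairs of scales gives $C\eta'\Lambda|I|\sum_m\sigma_m^2+C\Lambda^2A$. This is (2.2) when $c$ is small enough. □

### 2.3. Processes with polynomial moments

**Theorem 2.** *Assume (1.4) and $N=N_{q,a}<\infty$, where $q>2$ and $a>0$.*

*(i) With probability at least $1-\varrho$, for all $u\in\mathbb R^p$,*
$$u^\top\hat\Sigma u\ge(1-\eta)\,u^\top\Sigma u-\frac{C\Lambda^8N^2}{\eta^3}\Big\{\Big(\frac Pn\Big)^{1-2/q}+\frac{P^2}{n^{2a}}\Big\}|u|_1^2 . \tag{2.7}$$

*(ii) With probability at least $1-\varrho$, for all $u\in\mathbb R^p$,*
$$|u^\top(\hat\Sigma-\Sigma)u|\le\eta\,u^\top\Sigma u+\frac{C\Lambda^7N^2}{\eta}\Big\{\frac{P^2}{n^{1-2/q}}+\frac{P^2}{n^{2a}}\Big\}|u|_1^2 . \tag{2.8}$$

*The constant $C$ does not depend on $q$ or $a$.*

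Part (i) has the better dependence on $p$ because rows may be discarded in a lower bound. The following lemma quantifies the gain.

**Lemma 2.** *Let $W_{bj}\ge0$, $b\le M$, $j\le p$, satisfy $\|W_{bj}\|_q\le A$ and $\mathbb EW_{bj}^2\le\tau$. Suppose that the rows with odd index are independent, and so are the rows with even index. Let $0<k\le P$. With probability at least $1-\varrho/(4\Lambda)$, for every $|u|_1\le1$ there is a set $D$ of at most $2(\lceil k\rceil-1)$ rows such that*
$$\sum_{b\notin D}\Big(\sum_j|u_j|W_{bj}\Big)^2\le CM\tau+C\Lambda^3A^2P^2(M/k)^{2/q}/k .$$

*Proof.* Put $R=AP(8\Lambda M/k)^{1/q}$ and $t=R/\max(k,1)$. The expected number of rows with an entry above $R$ is at most $k\varrho/(8\Lambda)$. With probability at least $1-\varrho/(8\Lambda)$ there are fewer than $k$ such rows, and we put them in $D$.

Let $W'=W\mathbf 1\{W\le t\}$ and $W''=W\mathbf 1\{t<W\le R\}$. If $k\le1$, then $W''=0$. If $k>1$, then, using $k\le P$,
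$$\sum_b\mathbb EW''_{bj}\le MA^qt^{1-q}\le kt\,(k/P)^q\le R .$$
A sum of independent variables in $[0,d]$ exceeds twice its mean plus $dx$ with probability at most $e^{-x}$. Apply this with $x=3\Lambda$ to the odd and the even rows. With probability at least $1-\varrho/(8\Lambda)$, for all $j$,
$$\sum_b(W'_{bj})^2\le2M\tau+C\Lambda t^2,\qquad\sum_bW''_{bj}\le C\Lambda R .$$
By convexity, the first bound also holds for $\sum_b(\sum_j|u_j|W'_{bj})^2$.

The numbers $\sum_j|u_j|W''_{bj}$, $b\le M$, add up to at most $C\Lambda R$. Put the rows of the $\lceil k\rceil-1$ largest in $D$ (all rows, if there are fewer). Each remaining number is at most $C\Lambda R/k$, so their squares add up to at most $C\Lambda^2R^2/k$. Finally, $t^2\le R^2/k$ and $R^2\le8\Lambda A^2P^2(M/k)^{2/q}$. □

*Proof of Theorem 2.* By homogeneity, take $N=1/2$ and $|u|_1\le1$. Part (i) is trivial when $P>n$, since $u^\top\Sigma u\le1$, so in (i) we assume $P\le n$. We prove both parts together, with
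$$(k,\phi)=(P,\ \eta/\Lambda)\ \text{ in (i)},\qquad(k,\phi)=(1,1)\ \text{ in (ii)}.$$
In both cases $1\le k\le\min(P,n)$, and the expression in braces is
$$\tau=(P/k)^2(k/n)^{1-2/q}+P^2n^{-2a}.$$
Its first term is at least $P^2n^{-2}$, so we may assume $a\le1$. We then have
$$(P/k)^2m^{-2a}(km/n)^{1-2/q}\le\tau\qquad\text{for }1\le m\le n/k. \tag{2.9}$$
Indeed, the left side is monotone in $m$, and the inequality holds at both endpoints.

*Step 1: decomposition and truncation.* We use the dyadic decomposition of [11, 21]. Put $\mathbf z_i^{(1)}=\mathbf x_i^{[1]}$, and $\mathbf z_i^{(m)}=\mathbf x_i^{[m]}-\mathbf x_i^{[m/2]}$ for the other $m\in\mathcal M$. Let $\mathbf d_i=\mathbf x_i-\sum_{m\in\mathcal M}\mathbf z_i^{(m)}$. For fixed $i$ these components are orthogonal, and
$$\|z_{ij}^{(m)}\|_q\le m^{-a},\qquad\|d_{ij}\|_q\le n^{-a}.$$
Let $B^2=n\tau/k$, and define
$$y_{ij}^{(m)}=z_{ij}^{(m)}\mathbf 1\{|z_{ij}^{(m)}|\le B/\sqrt m\},\qquad r_{ij}^{(m)}=z_{ij}^{(m)}-y_{ij}^{(m)} .$$
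We claim that $\|r_{ij}^{(m)}\|_2^2\le\tau$. For $m\le n/k$, (2.9) gives
$$\|r_{ij}^{(m)}\|_2^2\le m^{-aq}(B^2/m)^{1-q/2}=\{m^{-2a}(km/n)^{1-2/q}\}^{q/2}\,\tau^{1-q/2}\le\tau .$$
For $m>n/k$, we use $m^{-2a}\le(k/n)^{2a}\le\tau$.

Write $w_i=u^\top\mathbf x_i$, $\tilde w_i=\sum_mu^\top\mathbf y_i^{(m)}$ and $V=u^\top\Sigma u$. The claim and orthogonality give
$$\big|\|\tilde w_0\|_2-\sqrt V\big|\le2\Lambda\sqrt\tau,\qquad\sum_m\mathbb E(u^\top\mathbf y_0^{(m)})^2\le2V+4\Lambda\tau .$$
By Theorem 1, with probability at least $1-\varrho/4$, for all intervals $I$ and all $|u|_1\le 1$,
$$\Big|\sum_{i\in I}\tilde w_i^2-|I|V\Big|\le3\eta|I|V+C\eta^{-1}\big(\Lambda^2|I|\tau+\Lambda^7n\tau/k\big). \tag{2.10}$$

*Step 2: the large values.* Fix $m\in\mathcal M$. Cut $\{1,\ldots,n\}$ into $M\le2n/m$ consecutive blocks $I_b$ of length $m$, the last possibly shorter. Put
$$W_{bj}=\Big(m^{-1}\sum_{i\in I_b}(r_{ij}^{(m)})^2\Big)^{1/2}.$$
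Blocks of the same parity use disjoint innovations. Lemma 2 thus applies with $A=m^{-a}$ and with $k_m=\min(k,\phi n/m)$ in place of $k$. Outside the discarded blocks, the sum of $(u^\top\mathbf r_i^{(m)})^2$ is at most
$$Cn\tau+C\Lambda^3E_m,\qquad E_m=m^{1-2a}P^2\{n/(mk_m)\}^{2/q}/k_m .$$
If $k_m=k$, then $m\le n/k$, and (2.9) gives $E_m\le n\tau$. Otherwise
$$E_m=\phi^{-1-2/q}P^2m^{2-2a}/n\le\phi^{-2}n\tau .$$
By Markov's inequality, with probability at least $1-\varrho/4$ we also have $\max_j\sum_{i\le n}d_{ij}^2\le4nP^2n^{-2a}\le4n\tau$.

Let $G$ be the set of times that lie in no discarded block of any scale. This set depends on $u$. By the triangle inequality over the scales, with probability at least $1-\varrho$, both (2.10) and
$$\sum_{i\in G}(w_i-\tilde w_i)^2\le C\Lambda^5\phi^{-2}n\tau \tag{2.11}$$
hold for all $|u|_1\le1$.

*Step 3: conclusion.* In case (ii) we have $k_m=1$, so nothing is discarded. Combine (2.10) for $I=\{1,\ldots,n\}$ with (2.11) and the inequality
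$$|w^2-\tilde w^2|\le\eta\tilde w^2+2(w-\tilde w)^2/\eta .$$
This gives (2.8), with $C\eta$ in place of $\eta$ in the first term.

In case (i), at most $4\Lambda k$ blocks are discarded, and their lengths add up to at most $4\Lambda\phi n=4\eta n$. Apply (2.10) to each of them and to $\{1,\ldots,n\}$, and subtract:
$$\sum_{i\in G}\tilde w_i^2\ge(1-19\eta)nV-C\eta^{-1}\Lambda^8n\tau .$$
Since $w^2\ge(1-\eta)\tilde w^2-(w-\tilde w)^2/\eta$, (2.11) yields
$$\sum_{i\le n}w_i^2\ge(1-20\eta)nV-C\eta^{-3}\Lambda^8n\tau .$$
In both cases, dividing $\eta$ by a constant completes the proof. □

### 2.4. Processes with moments of all orders

**Theorem 3.** *Assume (1.4), and let $K>0$ and $\nu\ge0$.*

*(i) Suppose that $N_{q,1/2}\le Kq^\nu$ for all $q>2$. With probability at least $1-\varrho$, for all $u$,*
$$|u^\top(\hat\Sigma-\Sigma)u|\le\eta\,u^\top\Sigma u+C\eta^{-1}K^2\Lambda^{7+2\nu}\,n^{-1}|u|_1^2 . \tag{2.12}$$

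*(ii) Let $0<\alpha\le1/2$. Suppose that $\|x_{0j}\|_q$ and $\|x_{\cdot j}\|_{q,\alpha}$ are at most $Kq^\nu$ for all $j$ and all $q>2$. Then (2.12) holds with $n^{-1/(2-2\alpha)}$ in place of $n^{-1}$, and with $C$ depending on $\nu$.*

*Proof of Theorem 3.* For (i), take $q=\Lambda$ in (2.8). Then $P\le e$ and $n^{1/q}\le e$.

For (ii), let $K=1$ and $m=\lceil n^{1/(2-2\alpha)}\rceil$. By (1.6), the process $\mathbf x_i^{[m]}$ satisfies the condition in (i) with constant $m^{1/2-\alpha}$. Its second moment matrix is at most $\Sigma$. It therefore satisfies (2.12) with $m^{1-2\alpha}/n$ in place of $1/n$.

It remains to bound, entry by entry, the difference between the two centered Gram matrices. With $\mathbf d_i=\mathbf x_i-\mathbf x_i^{[m]}$,
$$x_{ij}x_{il}-x_{ij}^{[m]}x_{il}^{[m]}=x_{ij}^{[m]}d_{il}+d_{ij}x_{il}^{[m]}+d_{ij}d_{il} .$$
For fixed $h\ge m$, the variables $x_{ij}^{[m]}(x_{il}^{[h+1]}-x_{il}^{[h]})$, taken in the order $i=n,\ldots,1$, are martingale differences for $\sigma(\varepsilon_t:t\ge i-h)$. Summing over $h$ gives
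$$\Big\|\sum_{i\le n}x_{ij}^{[m]}d_{il}\Big\|_q\le\sqrt{qn}\,(2q)^{2\nu}m^{-\alpha}.$$
For the last product we use the standard inequality
$$\Big\|\sum_{i\le n}(V_i-\mathbb EV_i)\Big\|_q\le\sqrt{qn}\,\|V_\cdot\|_{q,0}; \tag{2.13}$$
see the proof of Theorem 3 in [21]. We have $\|d_{0j}\|_{2q}\le(2q)^\nu m^{-\alpha}$ and $\|d_{\cdot j}\|_{2q,0}\le2(2q)^\nu$. Hölder's inequality then gives $\|d_{\cdot j}d_{\cdot l}\|_{q,0}\le4(2q)^{2\nu}m^{-\alpha}$.

Take $q=3\Lambda$, and apply Markov's inequality to all $p^2$ entries. With probability at least $1-\varrho/2$, each entry of the difference is at most $C\Lambda^{1/2+2\nu}m^{-\alpha}n^{-1/2}$ in absolute value. Both $m^{-\alpha}n^{-1/2}$ and $m^{1-2\alpha}/n$ are of order $n^{-1/(2-2\alpha)}$. □

**Remark 1.** Under the conditions of (ii), a sample size $s^{2-2\alpha}$ suffices up to logarithms. This improves on $s^2$ for every $\alpha>0$, and is linear in $s$ at $\alpha=1/2$. If the $\delta_{h,q}$ are also nonincreasing in $h$, then (1.6) and (i) give the linear order for every $\alpha>0$. For $\alpha<1/2$ and irregular $\delta_{h,q}$, we do not know the best exponent.

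**Remark 2.** Under the condition of (i), put $x=K^2\Lambda^{7+2\nu}p/n$. Using $|u|_1^2\le p|u|_2^2$ and optimizing $\eta$ gives
$$\|\hat\Sigma-\Sigma\|_{\rm op}\le C\{(\|\Sigma\|_{\rm op}\,x)^{1/2}+x\}$$
with probability at least $1-\varrho$. Up to logarithms, this is the rate for independent rows.

## 3. Lasso and constrained $\ell_1$ minimization with random design

For $\lambda>0$, let $\hat{\boldsymbol\beta}$ be any solution of either of the problems
$$\min_b\ \{n^{-1}|Y-Xb|_2^2+4\lambda|b|_1\},\qquad\min_b\ \{|b|_1:\ |X^\top(Y-Xb)|_\infty\le n\lambda\}. \tag{3.1}$$
The second is the Dantzig selector, called the Clime estimator in [21].

**Theorem 4.** *Assume (1.4), $N_{q,a}<\infty$ and $\kappa=\kappa(S,\Sigma)>0$. Suppose that*
$$s\le c\,\kappa^2N_{q,a}^{-2}\,\varrho^{2/q}\Lambda^{-8}\,s_* . \tag{3.2}$$
*There is an event of probability at least $1-\varrho$ on which $\kappa(S,\hat\Sigma)\ge\kappa/2$. On this event, whenever $|X^\top e|_\infty\le n\lambda$,*
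$$|\Sigma^{1/2}(\hat{\boldsymbol\beta}-\boldsymbol\beta)|_2\le24\lambda\sqrt s/\kappa,\qquad|\hat{\boldsymbol\beta}-\boldsymbol\beta|_1\le96\lambda s/\kappa^2 . \tag{3.3}$$

*Proof of Theorem 4.* The expression in braces in (2.7) is at most $2\varrho^{-2/q}/s_*$. On the cone in (1.2),
$$|u|_1^2\le16s|u_S|_2^2\le16s\kappa^{-2}u^\top\Sigma u .$$
Hence (3.2) and (2.7) with $\eta=1/2$ give $u^\top\hat\Sigma u\ge u^\top\Sigma u/4$ on that cone. This proves the first assertion.

The rest follows [4]. Let $u=\hat{\boldsymbol\beta}-\boldsymbol\beta$. For the Lasso, comparing the objective at $\hat{\boldsymbol\beta}$ and at $\boldsymbol\beta$ gives $u^\top\hat\Sigma u\le6\lambda|u_S|_1-2\lambda|u_{S^c}|_1$. For the Dantzig selector, $\boldsymbol\beta$ is feasible, so $|u_{S^c}|_1\le|u_S|_1$ and $u^\top\hat\Sigma u\le2\lambda|u|_1$. In both cases $u$ lies in the cone, and
$$u^\top\Sigma u/4\le6\lambda|u_S|_1\le6\lambda\sqrt s\,(u^\top\Sigma u)^{1/2}/\kappa .$$
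Both bounds in (3.3) follow. □

The errors may depend on the covariates, since they enter only through $|X^\top e|_\infty$. For heavy-tailed errors that are uncorrelated with the covariates, this quantity can be bounded by the Nagaev inequality of [21]. For light tails we obtain the following statement.

**Corollary 1.** *Let $(\mathbf x_i,e_i)$ be jointly of the form (1.4), with $\mathbb E(\mathbf x_0e_0)=0$, and let the smallest eigenvalue of $\Sigma$ be at least $\kappa^2>0$. Suppose that for some $\theta>1$, $\nu\ge0$ and all $q>2$, the error and each covariate have $\mathcal L^q$ norm at most $Kq^\nu$ and satisfy $\delta_{h,q}\le Kq^\nu(h+1)^{-\theta}$. If*
$$n\ge C_1K^2\kappa^{-2}s\Lambda^{9+2\nu},\qquad\lambda=C_2K^2\Lambda^{1/2+2\nu}n^{-1/2},$$
*then, with probability at least $1-2\varrho$,*
$$|\hat{\boldsymbol\beta}-\boldsymbol\beta|_2^2\le C_3K^4\kappa^{-4}\,s\Lambda^{1+4\nu}/n .$$
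*The constants depend only on $\theta$ and $\nu$.*

*Proof of Corollary 1.* Take $q=\Lambda$ and $a=1/2$. By (1.6), $N_{q,a}\le K\Lambda^{\nu+1/2}$. Also $\varrho^{2/q}s_*\ge cn$, so (3.2) holds. Hölder's inequality gives $\|x_{\cdot j}e_\cdot\|_{q,0}\le C_{\theta,\nu}K^2q^{2\nu}$. By (2.13) and Markov's inequality, $|X^\top e|_\infty\le n\lambda$ with probability at least $1-\varrho$. Now apply (3.3). □

**Example 1 (Nonlinear features of a linear process).** Let $\mathbf w_i=\sum_{h\ge0}A_h\varepsilon_{i-h}$, where $\varepsilon_i$ has i.i.d. centered entries in $\mathcal L^q$. As in Example 3 of [21], suppose that each row of $A_h$ has Euclidean norm at most $K(h+1)^{-\theta}$.

Let every covariate be a 1-Lipschitz function, vanishing at the origin, of a bounded number of entries of $\mathbf w_i$. Then $\delta_{h,q}=O((h+1)^{-\theta})$ uniformly over the covariates. For $\theta>1/2$, Theorem 4 applies with $a=\theta-1/2$. If the innovations are sub-exponential and $\theta\ge1$, the required sample size is linear in $s$ up to logarithms. No bound on the operator norms of the $A_h$ is needed.

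## 4. Sharpness

### 4.1. The sparsity threshold

In this subsection $\Lambda=\log(8np)$, and constants may depend on $q$ and $a$.

**Theorem 5.** *Let $q>2$ and $a>0$. There is a constant $C$ such that, whenever*
$$C\Lambda^{3+6a}\max(s_*,1)\le s\le p/2,$$
*there is a centered process (1.4) with the following properties, for $S=\{1,\ldots,s\}$.*

*(i) $N_{q,a}\le C$, and every coordinate satisfies $\delta_{h,q}\le C(h+1)^{-a-1/2}$.*

*(ii) $\kappa(S,\Sigma)\ge1/2$.*

*(iii) On an event of probability at least $1/2$, $\kappa(S,\hat\Sigma)=0$. On the same event, if $e=0$ and $\boldsymbol\beta=s^{-1}\mathbf 1_S$, every solution of either problem in (3.1), for every $\lambda>0$, satisfies $|\hat{\boldsymbol\beta}-\boldsymbol\beta|_1\ge|\boldsymbol\beta|_1/2$.*

*Proof of Theorem 5.* Both constructions have the same form. Let $\zeta_{ij}$, $j\in S$, be independent random signs with row averages $\bar\zeta_i$. Let $t_i$ have mean zero and variance $1/s$, and let $\|c_{ij}\|_2\le1/6$ for $j\notin S$. The three families are independent of each other. Put
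$$x_{ij}=t_i+\zeta_{ij}-\bar\zeta_i\quad(j\in S),\qquad x_{ij}=t_ic_{ij}\quad(j\notin S). \tag{4.1}$$
The coordinates in $S$ have identity covariance. For $u$ in the cone,
$$\|u^\top\mathbf x_i\|_2\ge|u_S|_2-\frac{|u_{S^c}|_1}{6\sqrt s}\ge|u_S|_2/2,$$
which is (ii).

We shall arrange that, with probability at least $1/2$, there is a vector $b$ supported on $S^c$ with
$$|b|_1\le1/2,\qquad\sum_jb_jc_{ij}=1\ \text{ for all }i\le n\text{ with }t_i\ne0. \tag{4.2}$$
Then $Xb=X\boldsymbol\beta$, and $\boldsymbol\beta-b$ lies in the cone, so $\kappa(S,\hat\Sigma)=0$. Comparing with $b$ in either problem (3.1) gives $|\hat{\boldsymbol\beta}|_1\le1/2$. Since $|\boldsymbol\beta|_1=1$, this proves (iii).

Write $p'=p-s\ge p/2$. We distinguish which term attains the minimum in (1.7).

*Case 1: $s_*=(n/p^{1/q})^{1-2/q}$.* Here the rows are independent. The use of spiky columns to defeat $\ell_1$ minimization goes back to [10].

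Let $\pi=s^{-q/(q-2)}$. Let $t_i$ equal $\pm(s\pi)^{-1/2}$ with probability $\pi/2$ each, and zero otherwise. Then $\|t_i\|_q=1$. Let $J_i$ be uniform on $S^c$, and put
$$c_{ij}=R\,\mathbf 1\{J_i=j\},\qquad R=(p')^{1/q}/6 .$$
Then $\|c_{ij}\|_2\le\|c_{ij}\|_q=1/6$, and (i) holds.

With probability at least $1/2$, at most $2n\pi$ of the $t_i$ are nonzero. Put $b_j=1/R$ if $j=J_i$ for one of these times, and $b_j=0$ otherwise. The lower bound on $s$ gives $|b|_1\le2n\pi/R\le1/2$, so (4.2) holds.

*Case 2: $s_*=n^{2a}/p^{2/q}$.* Let the $t_i=\pm s^{-1/2}$ be independent and symmetric. Let $\xi_{ij}$ be i.i.d. standard normal variables, and put
$$M=\lceil16n\Lambda^3\rceil,\qquad G_{ij}=M^{-1/2}\sum_{h=1}^M\xi_{i-h,j}.$$
The hypothesis makes $p'$ large. Choose $z>0$ with $\mathbb P(G_{ij}>z)=2/p'$, so that $z\le\sqrt{2\Lambda}$. Define
$$c_{ij}=2\min\{1,\ (\Lambda(G_{ij}-z)+2)_+\}.$$
The normal hazard rate is at most $1+z$ on $(-\infty,z]$. Therefore
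$$\mathbb P(c_{ij}\ne0)\le(2/p')\,e^{2(1+z)/\Lambda}\le C'/p .$$
In particular, $\|c_{ij}\|_2\le1/6$.

Replace the innovation at a lag $1\le h\le M$. This changes $x_{ij}$ by at most $2\Lambda(sM)^{-1/2}|\xi-\xi'|$, where $\xi,\xi'$ are independent standard normal variables. The change is zero outside an event $E$ of probability at most $2C'/p$. By Hölder's inequality,
$$\|(\xi-\xi')\mathbf 1_E\|_q\le\|\xi-\xi'\|_{q\Lambda}\,\mathbb P(E)^{(1-1/\Lambda)/q}\le C''\Lambda^{1/2}p^{-1/q}.$$
The lower bound on $s$ now gives
$$\delta_{h,q}\le2C''\Lambda^{3/2}p^{-1/q}(sM)^{-1/2}=O(M^{-a-1/2}).$$
Lags beyond $M$ have no effect, and all covariates are bounded by $3$. Together with (1.6), this proves (i).

With probability at least $1-e^{-2}$, some $j\notin S$ has $G_{1j}>z$. Each difference $G_{ij}-G_{1j}$, $i\le n$, has variance at most $2n/M$. All these differences are thus at most $1/\Lambda$ in absolute value, except with probability $2npe^{-4\Lambda}$. Hence, with probability at least $1/2$, some column has $c_{ij}=2$ for all $i\le n$. Taking $b_j=1/2$ for that column, and zero elsewhere, gives (4.2). □

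**Remark 3.** These designs satisfy the population condition on the support $S$, which is all that Theorem 4 assumes. Their covariance matrices can have small eigenvalues outside $S$. We do not claim that the power of $p$ in (1.7) is optimal when $\Sigma$ is also required to be well conditioned.

### 4.2. The role of stationarity

The bound (2.6) uses that $H_m$ is the same at all times. This assumption cannot be removed.

**Proposition 1.** *Let $a>0$, let $M$ be a power of two, and put*
$$s=4M,\qquad p=5M,\qquad m=\lfloor s^{1/(2a)}\rfloor,\qquad n=Mm .$$
*There are vectors $\mathbf x_i=\mathbf h_i(\ldots,\varepsilon_{i-1},\varepsilon_i)$ such that*
$$|\mathbf x_i|_\infty\le3,\qquad|\mathbf x_i-\mathbf x_i^{[h]}|_\infty\le h^{-a}\quad\text{for all }h\ge1,$$
*and, for $S=\{1,\ldots,s\}$, $\kappa(S,\mathbb E\hat\Sigma)\ge1$ while $\kappa(S,\hat\Sigma)=0$ almost surely.*

*Proof.* Let $\varepsilon_i$ consist of independent random signs $r_i$, $\xi_i$ and $\zeta_{ij}$, $j\in S$. Let $g(i)=\lceil i/m\rceil$, and let $\chi_g=\xi_{(g-1)m+1}$ for $g\le M$. Define the coordinates in $S$ as in (4.1), with $t_i=s^{-1/2}r_i\chi_{g(i)}$. With $H$ a Hadamard matrix of order $M$, put $x_{i,s+j}=r_iH_{g(i),j}$ for $j\le M$.

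The approximation error vanishes for $h\ge m$. For $h<m$ it is at most $s^{-1/2}\le h^{-a}$. Each matrix $\mathbb E\mathbf x_i\mathbf x_i^\top$ is block diagonal, with the identity on $S$, so $\kappa(S,\mathbb E\hat\Sigma)\ge1$.

Let $b=s^{-1/2}H^\top\chi/M$, regarded as a vector supported on $S^c$. Then $Xb=(t_i)_{i\le n}=X(s^{-1}\mathbf 1_S)$, and $|b|_1\le\sqrt M|b|_2=\sqrt{M/s}=1/2$. Thus $s^{-1}\mathbf 1_S-b$ lies in the cone and in the kernel of $X$. □

For $a=1/2$ this design has $n=s^2/4$. The quadratic sample size is therefore unavoidable if $\mathbf h_i$ may vary freely with time. Under stationarity, Theorem 3(i) reduces it to $s$ times a power of $\log(np)$.

## References

[1] Adamek, R., Smeekes, S. and Wilms, I. (2023) Lasso inference for high-dimensional time series. *Journal of Econometrics*, **235**, 1114–1143.

[2] Basu, S. and Michailidis, G. (2015) Regularized estimation in sparse high-dimensional time series models. *Annals of Statistics*, **43**, 1535–1567.

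[3] Bercu, B. and Touati, A. (2008) Exponential inequalities for self-normalized martingales with applications. *Annals of Applied Probability*, **18**, 1848–1869.

[4] Bickel, P., Ritov, Y. and Tsybakov, A. (2009) Simultaneous analysis of Lasso and Dantzig selector. *Annals of Statistics*, **37**, 1705–1732.

[5] Bourgain, J. (2014) An improved estimate in the restricted isometry problem. In *Geometric Aspects of Functional Analysis*, Lecture Notes in Mathematics **2116**, 65–70. Springer.

[6] Candès, E. and Tao, T. (2007) The Dantzig selector: statistical estimation when $p$ is much larger than $n$. *Annals of Statistics*, **35**, 2313–2351.

[7] Cubadda, G., Margaritella, L. and Prifti, O. (2026) Broken adaptive ridge in high-dimensional vector autoregressions. arXiv:2611.18227.

[8] Han, Y. and Tsay, R. S. (2020) High-dimensional linear regression for dependent data with applications to nowcasting. *Statistica Sinica*, **30**, 1797–1827.

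[9] Haviv, I. and Regev, O. (2017) The restricted isometry property of subsampled Fourier matrices. In *Geometric Aspects of Functional Analysis*, Lecture Notes in Mathematics **2169**, 163–179. Springer.

[10] Lecué, G. and Mendelson, S. (2017) Sparse recovery under weak moment assumptions. *Journal of the European Mathematical Society*, **19**, 881–904.

[11] Liu, W., Xiao, H. and Wu, W. B. (2013) Probability and moment inequalities under dependence. *Statistica Sinica*, **23**, 1257–1272.

[12] Oliveira, R. I. (2016) The lower tail of random quadratic forms with applications to ordinary least squares. *Probability Theory and Related Fields*, **166**, 1175–1194.

[13] Raskutti, G., Wainwright, M. J. and Yu, B. (2010) Restricted eigenvalue properties for correlated Gaussian designs. *Journal of Machine Learning Research*, **11**, 2241–2259.

[14] Rio, E. (2009) Moment inequalities for sums of dependent random variables under projective conditions. *Journal of Theoretical Probability*, **22**, 146–163.

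[15] Rudelson, M. and Vershynin, R. (2008) On sparse reconstruction from Fourier and Gaussian measurements. *Communications on Pure and Applied Mathematics*, **61**, 1025–1045.

[16] Rudelson, M. and Zhou, S. (2013) Reconstruction from anisotropic random measurements. *IEEE Transactions on Information Theory*, **59**, 3434–3447.

[17] Tibshirani, R. (1996) Regression shrinkage and selection via the lasso. *Journal of the Royal Statistical Society, Series B*, **58**, 267–288.

[18] van de Geer, S. and Bühlmann, P. (2009) On the conditions used to prove oracle results for the Lasso. *Electronic Journal of Statistics*, **3**, 1360–1392.

[19] Wong, K. C., Li, Z. and Tewari, A. (2020) Lasso guarantees for $\beta$-mixing heavy-tailed time series. *Annals of Statistics*, **48**, 1124–1142.

[20] Wu, W. B. (2005) Nonlinear system theory: another look at dependence. *Proceedings of the National Academy of Sciences*, **102**, 14150–14154.

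[21] Wu, W. B. and Wu, Y. N. (2016) Performance bounds for parameter estimates of high-dimensional linear models with correlated errors. *Electronic Journal of Statistics*, **10**, 352–379.
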